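# Horizon-Free Compression for zs-POSGs: Tower Bounds and Cut-Norm Continuity

Claude

*Autonomous unpublished manuscript*

## Abstract

Point-based solvers for two-player zero-sum partially observable stochastic games (zs-POSGs) compare occupancy states in 1-norm and shrink them by merging equivalent histories. We ask how much more can be merged, and how weak a norm can be used, if the normalized optimal value must be preserved within $\epsilon$ whatever the remaining horizon, dynamics and rewards. It is known that no general bound on the number of classes exists. We show that one exists as soon as the mutual information $I$ between the players' histories, given what is public, is bounded. For a fixed state set, the number of classes needed is a tower of twos of height $\Theta((1+I)/\epsilon)$. The optimal value is also continuous in the cut norm, with the sharp modulus $\Theta(\min\{1,(1+I)/\log^*(1/\delta)\})$ at cut distance $\delta$. The tower is already necessary with two states and independent histories. Both positive results fail for Dec-POMDPs.

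## 1 Introduction

Planning in a zs-POSG can be organized around the *occupancy state*, the joint distribution of the hidden state and the players' private histories. Delage, Buffet and Dibangoye [4] build a convergent variant of heuristic search value iteration (HSVI) on this statistic. Two ingredients control the size of the space it explores. The optimal value function $V^*_\tau$ is $\lambda_\tau$-Lipschitz in 1-norm, where $\lambda_\tau$ is half the range of the remaining return, and termination is proved by covering occupancy simplexes with 1-norm balls. In addition, probabilistically equivalent histories are merged, and the solver's speed is reported to depend on how much this achieves. Later work retains the 1-norm [5, 7].

Both ingredients are valid whatever happens after depth $\tau$. We ask how far they can be pushed under that requirement. *If an error $\epsilon\lambda_\tau$ is tolerated, how many classes of histories are needed, and how weak a norm suffices?*

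One line of earlier work concerns abstraction. Lossless merging was developed for Dec-POMDPs [6, 18]. Lossy abstractions of a given extensive-form game come with error bounds [16]. Coarsening by weak regularity [9] has recently been applied to common-payoff games, with guarantees that depend on the length of the protocols considered [1].

Another line studies all zero-sum games at once. Their values are continuous in total variation, but not under weak or setwise convergence [15]. The closest work is by Gensbittel, Pęski and Renault [12, 13]. They characterize the largest difference in value between two information structures and, answering a question of Mertens [17], show that this distance is not totally bounded. Hence no bound on the number of classes holds in general. They list three settings in which compactness is known [12]: symmetric information, one player knowing what the other knows, and signals that are independent given the state.

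We give a single condition that covers these three settings, and obtain the right orders of magnitude under it. First, we show that an occupancy state with conditional mutual information $I$ can be merged into a number of classes that is a tower of height $O((I+\ln|\mathcal S|)/\epsilon)$ (Sec. 3.2). Second, we replace the 1-norm by the cut norm, with a modulus of continuity that ignores the horizon and the action and observation sets (Sec. 3.3). Third, we prove that both results are tight, and that both are false when the players cooperate (Sec. 4).

Towers are familiar from graph regularity [14], where a height of order $\epsilon^{-2}$ is tight in one formulation [8] and a tower persists when only degrees are regularized [11]. Our lower bound applies to every small occupancy state, whether or not it comes from a partition.

## 2 Background

*Note:* We write $x\in X$ and $y\in Y$ for the histories of players 1 (the maximizer) and 2. All these sets are finite, and $|\mathcal S|\ge2$. Information is measured in nats. We set $\mathrm{tow}(0)=1$, $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$, $\mathrm{tow}(z)=\mathrm{tow}(\lfloor z\rfloor)$, and $\log^*z=\min\{k\in\mathbb N:\mathrm{tow}(k)\ge z\}$.

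### 2.1 Occupancy States and Continuations

An *occupancy state* is a distribution $o\in\Delta(\mathcal S\times X\times Y)$. This is the full occupancy state $o_\tau(s,\boldsymbol\theta)=\sigma_\tau(\boldsymbol\theta)\,b(s|\boldsymbol\theta)$ of [4]. Every such distribution occurs at depth 1 of a zs-POSG whose transition draws the next state and the observations from $o$. *Merging* $o$ along partitions of $X$ and $Y$ means replacing each history by its class.

A *continuation* $G$ is a finite zs-POSG without initial belief, whose state set contains $\mathcal S$, with a finite horizon $h$ and discount factor $\gamma$. Let
$$\lambda_G=\tfrac12(r_{\max}-r_{\min})\sum_{t<h}\gamma^t .$$
We denote by $V_G^*(o)$ the value of the game in which $(s,x,y)$ is drawn from $o$, each player learns her own history, and $G$ is played from $s$. If $G$ consists of the last $H-\tau$ steps of a zs-POSG, then $V^*_G=V^*_\tau$ and $\lambda_G=\lambda_\tau$.

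Let $d(o,o')$ be the least nonnegative number such that
$$|V_G^*(o)-V_G^*(o')|\le\lambda_G\,d(o,o')\qquad\text{for every continuation }G.$$
This is the value-based distance of [13]. It is at most 2, and $o$ and $o'$ may have different history sets. When they have the same ones, their *cut distance* [9] is
$$\|o-o'\|_\square=\max_{s\in\mathcal S,\ A\subseteq X,\ B\subseteq Y}\big|(o-o')(\{s\}\times A\times B)\big| .$$

### 2.2 Known Properties of $V^*$

A strategy of player 1 *secures* its worst-case expected return. We use three standard facts.

- **(F1) Lipschitz continuity [4].** Under a fixed strategy profile, the expected return given $(s,x,y)$ lies in a fixed interval of length $2\lambda_G$. So $V_G^*$, and the amount secured by a fixed strategy, are $\lambda_G$-Lipschitz in 1-norm.
- **(F2) Garbling.** Passing a player's history through a stochastic kernel cannot move the value in her favour, since she could apply the kernel herself. In particular, private noise is worthless.
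- **(F3) Public information.** If a variable is a function of $x$ and also of $y$, then the value, and the amount secured by a fixed strategy, are the averages of their conditional versions given that variable.

### 2.3 Introducing the Private Overlap

Join $x$ and $y$ when the pair has positive probability, and let $c$ be the connected *component* in which the drawn pair lies. It is the finest public variable [10]. We define the *private overlap* of $o$, and a shorthand, by
$$I(o)=I(x;y\mid c),\qquad \Lambda=I(o)+\ln|\mathcal S| .$$
We have $I(o)=I(x;y)-H(c)\le I(x;y)$, where $H(\cdot)$ denotes entropy.

The overlap is zero if one player knows the other's history. It is at most $\ln|\mathcal S|$ if the histories are independent given the state.

Suppose now that the two observations are independent given the transition $(s,a^1,a^2,s')$. Conditioning on that transition changes a mutual information by at most its entropy, and given the transition the new actions and observations add none. Therefore $I(o_\tau)\le2\tau\ln(|\mathcal S|^2|\mathcal A^1||\mathcal A^2|)$, however rich the observations are.

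## 3 Compression and Continuity of Optimal Value Functions

We first build two garblings, one per player, that turn $o$ into nearly the same distribution (Sec. 3.1). By (F1) and (F2) they enclose the value in a short interval, which is the easy half of the characterization in [13]. Both positive results follow from this.

### 3.1 Exchanging a Loss of Information

Fix an integer $m\ge\ln|\mathcal S|$. Algorithm 1 builds partitions $\pi_k$ of $X$ for odd $k$ and of $Y$ for even $k$. It reads only $o$, and its running time is polynomial in $m$ and the size of $o$.

> **Algorithm 1: Refine$(o,m)$**
>
> Let $\pi_{-1}$ and $\pi_0$ partition $X$ and $Y$ by component. For $k=0,\dots,2m-1$:
> 1. For each history $\theta$ in the set partitioned by $\pi_{k-1}$, compute $b_k(\theta)$, the conditional law given $\theta$ of the state and the opponent's $\pi_k$-class.
> 2. In each class of $\pi_{k-1}$, repeatedly pick an unassigned $\theta$ and group with it all unassigned $\theta'$ of that class with $\|b_k(\theta')-b_k(\theta)\|_1\le1/(2m)$. These groups form $\pi_{k+1}$.
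>
> Histories of probability zero are kept throughout with some fixed history of positive probability.

**Lemma 1** (Proof in App. B.1). *Each $\pi_k$ has at most $t$ classes per component, for an integer $t$ with $8m|\mathcal S|t\le\mathrm{tow}(3m+3)$.*

Let $R_k$ be the kernel that redraws a history from its marginal law under $o$, conditioned on its $\pi_k$-class. It acts linearly on signed measures on $\mathcal S\times X\times Y$ and does not increase their 1-norm. Define
$$o_k=R_{k-1}R_k\,o,\qquad \bar R^1=\frac1m\sum_{j=1}^mR_{2j-1},\qquad \bar R^2=\frac1m\sum_{j=1}^mR_{2j-2}.$$
Under $\bar R^i$, player $i$ picks one of her levels at random and forgets everything finer.

**Lemma 2** (Proof in App. B.2). *For $0\le k<2m$, we have $\|R_ko-o_{k+1}\|_1\le1/m$. Moreover,*
$$\|\bar R^1o-\bar R^2o\|_1\le\frac{3+4\Lambda}{m}.$$

The usual regularity argument stops at one level where little information is gained, which gives an error of order $\sqrt{\Lambda/m}$. Averaging over levels does better because the errors are martingale differences and partly cancel.

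### 3.2 Merging Histories

**Theorem 1** (Proof in App. B.3). *Let $0<\epsilon\le1$. Each player's histories can be partitioned into at most $\mathrm{tow}(60\Lambda/\epsilon)$ classes so that the merged occupancy state $\bar o$ satisfies $d(o,\bar o)\le\epsilon$. Moreover, for every continuation $G$, every optimal strategy of player 1 at $\bar o$ secures at least $V_G^*(o)-\epsilon\lambda_G$ at $o$.*

The last guarantee holds against an opponent who keeps her whole history. Exchanging the roles gives partitions with the same property for player 2.

### 3.3 Cut-Norm Continuity of $V^*$

**Theorem 2** (Proof in App. B.4). *If $\|o-o'\|_\square\le\delta$ with $0<\delta\le1/2$, then for every continuation $G$,*
$$|V_G^*(o)-V_G^*(o')|\le60\,\lambda_G\,\frac{I(o)+\ln|\mathcal S|}{\log^*(1/\delta)} .$$

Nothing is assumed about $I(o')$, so $o'$ can be very sparse. For instance, by Hoeffding's inequality, the empirical distribution of $M$ samples from $o$ is farther than $\delta$ in cut distance with probability at most $2|\mathcal S|2^{|X|+|Y|}e^{-2M\delta^2}$. For fixed $\Lambda$ and $\epsilon$, a sample of $O(|X|+|Y|)$ joint histories thus preserves the values of all continuations. Approximation in 1-norm can require order $|X||Y|$ of them.

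## 4 Lower Bounds

### 4.1 Construction

Histories will consist of *levels* held alternately by the players, each exponentially larger than the previous one, and the continuation asks the players to report them. Three ideas are borrowed. A chain of reports in which the first inconsistency loses, and a scoring rule at its base, come from [13]. Rapidly growing, nearly orthogonal codes come from [14]. A further construction, based on sines, handles independent histories.

**Codes.** Let $q_0=2^{33}$, $q_{k+1}=2^{q_k}$, $n_k=q_k^2$ and $\eta_k=q_k^{-1/3}$. Then $q_k\ge\mathrm{tow}(k+4)$ and $\sum_k\eta_k<10^{-3}$. Fix an odd $K$.

**Lemma 3** (Proof in App. C.1). *There are matrices $M_k\in\{\pm1\}^{n_{k-1}\times n_k}$, $1\le k\le K$, with the following properties.*

1. *For $0\le j<K$, list the rows of $M_j$ (none if $j=0$) and the columns of $M_{j+1}$. The entrywise product of any two, or any four, different items of this list has average in $[-\eta_j,\eta_j]$.*
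2. *Let $n=n_{K-1}$. If $M$ consists of columns $1,\dots,n$ or of columns $n+1,\dots,2n$ of $M_K$, then $|f^\top Mf'|\le2n^{3/2}$ for all $f,f'\in[-1,1]^n$.*

**Histories.** Let $D_k=\{\pm e_1,\dots,\pm e_{n_k}\}$ be the signed basis vectors of $\mathbb R^{n_k}$. With $\xi_k\in D_k$ and $\omega\in\{\pm1\}$, set
$$x=(\xi_1,\xi_3,\dots,\xi_K),\qquad y=(\omega,\xi_0,\xi_2,\dots,\xi_{K-1}).$$
*Link* $k$ is the sign $L_k=\xi_{k-1}^\top M_k\xi_k$. Fix a bijection $\iota:D_0\to\{1,\dots,2n_0\}$, and let
$$U=\sum_{k=1}^KL_k,\qquad \varphi(y)=\frac{\omega\,\iota(\xi_0)}{4n_0}\in[-\tfrac12,\tfrac12],\qquad \psi=\frac1{100\sqrt K}.$$

**Occupancy states.** The state is $s\in\{\pm1\}$. For a nonempty $F\subseteq D_K$ with $F=-F$, let $\mu_F$ be uniform on the pairs $(x,y)$ with $\xi_K\in F$. We use two families:
$$\text{independent:}\quad o_F(s,x,y)=\mu_F(x,y)\,\frac{1+s\big(\varphi(y)+\frac12\sin\psi U\big)}2,$$
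$$\text{correlated:}\quad o_F(s,x,y)=\mu_F(x,y)\,\frac{1+s\varphi(y)}2\prod_{k=1}^K(1+L_k).$$
In the second family, averaging over the signs of the $\xi_k$ from either end of the chain removes the factors $1+L_k$ one by one. So $o_F$ is a distribution, and in both families $(\omega,\xi_0)$ is uniform and $\xi_K$ is uniform on $F$.

In the first family $I(x;y)=0$. In the second, $I(x;y)\le K\ln2$, because $\mu_F$ is a product measure and the density of $(x,y)$ is at most $2^K$. In both, $\mathbb E[s\mid y]=\varphi(y)$. For the first family this holds because $x\mapsto-x$ negates $U$.

**Continuations.** In the one-step continuation $G_F$, player 1 reports some $\hat x$ with $\hat\xi_K\in F$, and player 2 reports some $\hat y$. Hats mark quantities computed from the reports. Let $w_k=(-1)^{k+1}$ for $k<K$, $w_K=\frac12$, and $\hat U=\sum_kw_k\hat L_k$. The reward is
$$r(s,\hat x,\hat y)=\tfrac14\big(s-\varphi(\hat y)\big)^2+\kappa\,\chi(s,\hat x,\hat y),\qquad\kappa=\frac1{128n_0^2}=2^{-139},$$
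where

- for the independent family, $\chi=s\sin\psi\hat U$;
- for the correlated family, $\chi=-w_k$ for the least $k$ with $\hat L_k=-1$, and $\chi=0$ if there is none.

Rewards lie in $[-1,1]$, so $\lambda_{G_F}\le1$. If $|\mathcal S|>2$, then $G_F$ treats the additional states as $+1$.

### 4.2 Tightness

A misreported level spoils the liar's own link and the opponent's next one. The second effect essentially never outweighs the first, and at level $K$ there is no next link.

**Lemma 4** (Proof in App. C.2). *Let $(u,g)=(0.24\psi^2,\,0.2\psi^2)$ for the independent family and $(u,g)=(0,\,0.2)$ for the correlated one. Under any $o_F$, for histories of positive probability:*

1. *$\mathbb E[\chi(s,x,\hat y)\mid y]\ge u$ for every $\hat y$ with $\hat\xi_0=\xi_0$.*
2. *$\mathbb E[\chi(s,\hat x,y)\mid x]\le u+g$ for every $\hat x$ with $\hat\xi_K\in D_K$. If $\hat\xi_K\ne\xi_K$, the bound is $u-g$.*

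To *dilute* $o$ by $p\in(0,1]$ is to use $o$ with probability $p$, and otherwise to set $s=1$ and give both players a new history $\bot$.

**Lemma 5** (Proof in App. C.3). *Let $I\ge0$, $c_0=2^{-159}$ and $\zeta=c_0\min\{1,(1+I)/K\}$. One of the two families, suitably diluted, has $I(x;y)\le I$ for all its members and satisfies:*

1. *$V^*_{G_F}(o_F)-V^*_{G_F}(o_{F'})\ge\zeta$ whenever $F\cap F'=\emptyset$.*
2. *For $F=D_K$, a strategy of player 1 that distinguishes at most $n_K/2$ classes of histories secures at most $V^*_{G_F}(o_F)-\zeta/2$.*

**Theorem 3** (Proof in App. C.4). *There is an absolute constant $c_1>0$ such that the following holds for all $|\mathcal S|\ge2$, $I\ge0$, $0<\epsilon\le c_1$ and $0<\delta\le1/2$. Let $N=\mathrm{tow}(c_1(1+I)/\epsilon)$.*

1. *Some $o$ with $I(o)\le I$ satisfies $d(o,o')>\epsilon$ for every $o'$ with fewer than $N$ histories per player.*
2. *For some $o$ with $I(o)\le I$ and a single continuation $G$, every $\epsilon\lambda_G$-optimal strategy of player 1 distinguishes at least $N$ classes of histories.*
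3. *Some $o,o'$ with $I(o),I(o')\le I$ and $\|o-o'\|_\square\le\delta$ satisfy*
$$d(o,o')\ge c_1\min\Big\{1,\frac{1+I}{\log^*(1/\delta)}\Big\}.$$

Taking $I$ large in item 3 shows that Theorem 2 fails without a bound on the overlap. The next result is the horizon-free counterpart of the covering number behind the termination proof of [4].

**Corollary 1** (Proof in App. C.4). *For fixed $\mathcal S$ and $0<\epsilon\le c_1$, the least number of $d$-balls of radius $\epsilon$ that cover all occupancy states with $I(o)\le I$ is $\mathrm{tow}(\Theta((1+I)/\epsilon))$.*

### 4.3 The Collaborative Case

Opponents gain nothing from information that they hold only jointly [13], whereas teammates can use it. The classical inner-product example [3] therefore rules out Dec-POMDP versions of Theorems 1 and 2, even when $I=0$.

**Proposition 1** (Proof in App. C.5). *Let $\mathcal S=\{\pm1\}$. Under $o$, let $x,y$ be independent and uniform on $\{0,1\}^n$, and let $s=(-1)^{x\cdot y}$. Consider one-step Dec-POMDPs with rewards in $[-1,1]$.*

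1. *For every $o'$ with at most $N$ histories per player, one of them has optimal values at $o$ and $o'$ that differ by at least $(1-N2^{-n/2})/2$.*
2. *The uniform distribution is within cut distance $2^{-n/2}$ of $o$, yet one of them has optimal value 0 at the former and 1 at $o$.*

## 5 Discussion

Starting from the merging rule and the Lipschitz property used in [4], we determined how far each can be relaxed without looking at the rest of the game. Competition makes occupancy states of bounded overlap compressible in a way that cooperation does not. The cost is a tower whose height is linear in the overlap and in $1/\epsilon$. A compression scheme with an elementary bound must therefore assume more, for example a short remaining horizon and few actions, or independence given the state.

These results are structural, and we have not optimized the constants. The strategies of Theorem 1 are near-optimal in the subgame at $o$. We make no claim about deviations before depth $\tau$.

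Open questions include the exact dependence on $|\mathcal S|$ when histories are independent, and whether a compression can be maintained along a whole trajectory with bounds independent of its length.

## A Synthetic Table

All entries are uniform over continuations, for a fixed $\mathcal S$.

| Setting | Classes needed for error $\epsilon$ | Modulus at cut distance $\delta$ |
|---|---|---|
| zs-POSG, unrestricted | unbounded [13] | none (Thm. 3) |
| zs-POSG, $I(o)\le I$ | $\mathrm{tow}(\Theta((1+I)/\epsilon))$ (Thms. 1, 3) | $\Theta(\min\{1,(1+I)/\log^*(1/\delta)\})$ (Thms. 2, 3) |
| Dec-POMDP, $I(o)=0$ | unbounded (Prop. 1) | none (Prop. 1) |

## B Compression and Continuity of Optimal Value Functions

We use the standard *volume bound*: a subset of the unit 1-norm ball of $\mathbb R^n$ with mutual distances at least $a$ has at most $(1+2/a)^n$ points. Numerical constants are simplified using $\Lambda\ge\ln2$.

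### B.1 Number of Classes

*Proof of Lemma 1.* Let $t_k$ be the largest number of classes that $\pi_{k-1}$ or $\pi_k$ has in one component. This sequence is nondecreasing and $t_0=1$. Within a component, the beliefs $b_k$ have at most $|\mathcal S|t_k$ coordinates. The histories picked within one class in step 2 have beliefs more than $1/(2m)$ apart. Hence
$$t_{k+1}\le t_k(1+4m)^{|\mathcal S|t_k}\le2^{4m|\mathcal S|t_k}.$$
For $z_k=8m|\mathcal S|t_k\ge16$, this gives $z_{k+1}\le z_k2^{z_k/2}\le2^{z_k}$. Also $z_0\le8me^m\le2^{3m+3}\le\mathrm{tow}(m+3)$. Take $t=t_{2m}$. ∎

### B.2 Exchanging a Loss of Information

The following is a case of the classical $L\log L$ inequality for martingale transforms, which goes back to Burkholder [2]. We include a proof to have explicit constants.

**Lemma 6.** *Let $(W_k)_{k=0}^n$ be a nonnegative martingale on a finite space with $W_0=1$. Let $Q_k=\sum_{j=1}^ka_j(W_j-W_{j-1})$ for constants $a_j\in\{0,1\}$. Then $\mathbb E|Q_n|\le1+4\,\mathbb E[W_n\ln W_n]$.*

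*Proof.* Let $z_k=(W_k,Q_k)$, with the Euclidean norm. We show that $|z_k|-4W_k\ln W_k$ is a supermartingale. As it starts at 1, this proves the lemma.

If $W_k=0$, the process no longer moves. Otherwise let $v=z_{k+1}-z_k$ and write $W_{k+1}=(1+t)W_k$ with $t\ge-1$. Then $|v|\le\sqrt2\,|t|W_k$ and $|z_k|\ge W_k$. Concavity of the square root and the triangle inequality give
$$|z_{k+1}|-|z_k|-\frac{z_k\cdot v}{|z_k|}\le\min\Big\{\frac{|v|^2}{2|z_k|},\,2|v|\Big\}\le W_k\min\{t^2,3|t|\}.$$
Let $\phi(t)=(1+t)\ln(1+t)-t$. The elementary bound $\phi(t)\ge t^2/(2+2t/3)$ yields $4\phi(t)\ge t^2$ for $t\le3$ and $4\phi(t)\ge3t$ for $t\ge3$. So the right-hand side above is at most
$$4W_k\phi(t)=4\big[W_{k+1}\ln W_{k+1}-W_k\ln W_k-(1+\ln W_k)(W_{k+1}-W_k)\big].$$
The terms that are linear in the increments have conditional mean zero. ∎

*Proof of Lemma 2.* Let $k$ be even, the odd case being symmetric. Writing $[y]$ for the $\pi_k$-class of $y$,
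$$R_ko(s,x,y)=o(x)\;b_k(x)(s,[y])\;o(y\mid[y]).$$
The measure $o_{k+1}$ has the same form, with $b_k(x)$ replaced by its weighted average over the $\pi_{k+1}$-class of $x$. On that class $b_k$ has diameter at most $1/m$, which proves the first claim. It follows that
$$\|\bar R^1o-\bar R^2o\|_1\le\frac2m+\frac1m\Big\|\sum_{j=1}^m(o_{2j}-o_{2j-1})\Big\|_1 .$$

Let $\mu=o_0$. For $x,y$ in the same component $c$, we have $\mu(s,x,y)=o(s,c)\,o(x|c)\,o(y|c)$. So $o$ has a density $W$ with respect to $\mu$, and
$$\mathbb E_\mu[W\ln W]=I(x;y\mid c)+I(s;x,y\mid c)\le\Lambda .$$
Let $\mathcal F_k$ be generated by the state and the classes in $\pi_{k-1}$ and $\pi_k$. These σ-algebras increase with $k$. The measure $o_k$ agrees with $o$ on $\mathcal F_k$ and is proportional to $\mu$ inside each atom. Its density is thus $W_k=\mathbb E_\mu[W\mid\mathcal F_k]$, a martingale with $W_0=1$.

Apply Lemma 6 with $a_j=1$ exactly for even $j$. Together with Jensen's inequality, it bounds the norm of the last sum by $1+4\Lambda$. ∎

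### B.3 Merging Histories

*Proof of Theorem 1.* Take $m=\lceil13\Lambda/\epsilon\rceil$. Fix $G$ and write $V=V_G^*$ and $\lambda=\lambda_G$.

*Merging within components.* The partitions are nested, so $\bar R^1=\bar R^1R_{2m-1}$ and $\bar R^2=\bar R^2R_{2m}$. By (F2),
$$V(\bar R^1o)\le V(R_{2m-1}o)\le V(o_{2m})\le V(R_{2m}o)\le V(\bar R^2o),$$
and also $V(\bar R^1o)\le V(o)\le V(\bar R^2o)$. By Lemma 2 and (F1),
$$|V(o)-V(o_{2m})|\le\lambda(3+4\Lambda)/m.$$
Let $\tilde o$ be $o$ merged along $\pi_{2m-1}$ and $\pi_{2m}$. Under $o_{2m}$, a history consists of its class and private noise, so $V(\tilde o)=V(o_{2m})$.

*Merging components.* Number each player's classes within each component from 1 to at most $t$. Conditioning $\tilde o$ on component $c$ then gives a table $\tilde o_c\in\Delta(\mathcal S\times\{1,\dots,t\}^2)$. Group the components as in step 2 of Algorithm 1, so that tables in a group are within $1/m$ of each other.

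The final class of a history is its group together with its number. The number of final classes is at most
$$t(1+4m)^{|\mathcal S|t^2}\le2^{(8m|\mathcal S|t)^2}\le\mathrm{tow}(3m+5)\le\mathrm{tow}(60\Lambda/\epsilon).$$
In $\bar o$ the group is public, and its table is an average of the tables $\tilde o_c$ of its members. By (F3) and (F1), $|V(\bar o)-V(\tilde o)|\le\lambda/m$. Hence $d(o,\bar o)\le(4+4\Lambda)/m\le\epsilon$.

*Strategies.* Let $\beta^1$ be optimal at $\bar o$. By (F3) and (F1) again, it secures at least $V(\bar o)-\lambda/m$ at $\tilde o$, and therefore at $o_{2m}$. By the first claim of Lemma 2, it secures at least $V(\bar o)-2\lambda/m$ at $R_{2m-1}o$. It secures the same amount at $o$, because it depends on $x$ only through its $\pi_{2m-1}$-class. The total loss relative to $V(o)$ is at most $\lambda(6+4\Lambda)/m\le13\lambda\Lambda/m\le\epsilon\lambda$. ∎

### B.4 Cut-Norm Continuity of $V^*$

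*Proof of Theorem 2.* Let $\ell=\log^*(1/\delta)$. Since $d\le2$, we may assume $\ell\ge30\Lambda>20$. Take $m=\lfloor(\ell-4)/3\rfloor$. Then $m\ge\ell/5\ge\ln|\mathcal S|$ and $\mathrm{tow}(3m+3)\le1/\delta$. Build the partitions and kernels from $o$, and let $\nu=o-o'$.

Let $o'_{\rm out}$ be the restriction of $o'$ to pairs $(x,y)$ that lie in different components of $o$. Select each component independently with probability $1/2$, and consider the rectangle in which the component of $x$ is selected and that of $y$ is not. This rectangle has no mass under $o$, and it contains each pair from different components with probability $1/4$. So $o'_{\rm out}$ has mass at most $4\delta$ on each state.

The measure $\nu_{\rm in}=\nu+o'_{\rm out}$ is supported within components and satisfies $\|\nu_{\rm in}\|_\square\le5\delta$. For odd $k$, let $C_i$ be the union, over all components, of their $i$-th $\pi_k$-class. Splitting each sum over $y$ according to sign gives
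$$\|R_k\nu_{\rm in}\|_1=\sum_s\sum_{i\le t}\sum_y\big|\nu_{\rm in}(\{s\}\times C_i\times\{y\})\big|\le10|\mathcal S|t\delta .$$
The even case is symmetric. By Lemma 1, $\|R_k\nu\|_1\le14|\mathcal S|t\delta\le2/m$ for all $k$.

With Lemma 2, both $\|\bar R^2o-\bar R^1o'\|_1$ and $\|\bar R^1o-\bar R^2o'\|_1$ are at most $a=(5+4\Lambda)/m$. By (F1) and (F2),
$$V(o)\le V(\bar R^2o)\le V(\bar R^1o')+\lambda a\le V(o')+\lambda a,$$
and symmetrically $V(o)\ge V(o')-\lambda a$. Finally, $a\le12\Lambda/m\le60\Lambda/\ell$. ∎

## C Lower Bounds

### C.1 Construction

*Proof of Lemma 3.* Draw all entries independently and uniformly. Each product in item 1 is then a uniform sign vector of length $n_j$. There are at most $(2n_{j+1})^4=16\cdot2^{8q_j}$ such products. By Hoeffding's inequality, item 1 fails at level $j$ with probability at most
$$32\cdot2^{8q_j}\exp(-q_j^{4/3}/2)\le e^{-q_j}.$$
In item 2 it suffices to consider sign vectors, and the failure probability is at most $4\cdot4^ne^{-2n}$. These probabilities sum to less than 1. ∎

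### C.2 Misreports

*Proof of Lemma 4.* Call the *liar* the player whose history and report are fixed. The other player reports truthfully. For a level $k$ of the liar, let $\rho_k=\xi_k\cdot\hat\xi_k\in\{1,0,-1\}$. For a level $j$ of the truthful player, set
$$A=L_j,\qquad\hat A=\hat L_j,\qquad B=L_{j+1},\qquad\hat B=\hat L_{j+1},$$
with the nonexistent links $0$ and $K+1$ taken to be zero. These are odd functions of $\xi_j$ alone, and every link belongs to exactly one such *block* $j$.

Let $\langle\cdot\rangle$ denote the uniform average over $\xi_j$. For $j<K$, Lemma 3 shows that, up to an error $\eta_j$ each,
$$\langle A\hat A\rangle=\rho_{j-1}\ \ (j\ge1),\qquad\langle B\hat B\rangle=\rho_{j+1},\qquad\langle AB\rangle=\langle A\hat B\rangle=\langle\hat AB\rangle=\langle\hat A\hat B\rangle=0. \tag{1}$$
All expectations below are conditional on the liar's history.

**Independent family.** The truthful player's levels are independent and symmetric. Let $\Gamma=\mathbb E[U\hat U]$. By (1), a block $j<K$ contributes $w_j\rho_{j-1}+w_{j+1}\rho_{j+1}$ to $\Gamma$, up to $4\eta_j$, the first term being absent when $j=0$. The sum telescopes. Up to an error of $0.004$,
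$$\Gamma=\tfrac12\rho_K\quad\text{if player 1 is the liar},\qquad\Gamma=\rho_0-\rho_{K-1}+\tfrac12\mathbb E[L_K\hat L_K]\quad\text{if player 2 is}. \tag{2}$$
In particular $|\Gamma|\le3$. When $\rho_0=1$, the second expression is at least $\frac12$, because either $\rho_{K-1}=1$ and $\hat L_K=L_K$, or $\rho_{K-1}\le0$.

We now relate $\mathbb E\chi$ to $\Gamma$. We have $\mathbb E[\varphi(y)\sin\psi\hat U]=0$. This follows from the symmetry of $\hat U$ if player 2 is the liar, and from the independent sign $\omega$ otherwise. Therefore
$$\mathbb E\chi=\tfrac12\mathbb E[\sin\psi U\,\sin\psi\hat U]=\tfrac14\big(\mathbb E\cos\psi(U-\hat U)-\mathbb E\cos\psi(U+\hat U)\big).$$
Each of $U\pm\hat U$ is a sum of at most $K$ independent symmetric variables $Z$, one per block, with $|Z|\le4$. Thus $\mathbb E\cos\psi(U\pm\hat U)=e^{-\alpha_\pm}$, where $\alpha_\pm=-\sum_Z\ln\mathbb E\cos\psi Z$.

For $t=1-\mathbb E\cos\psi Z$, Taylor's formula gives
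$$\tfrac12\psi^2\mathbb EZ^2-11\psi^4\le t\le\tfrac12\psi^2\mathbb EZ^2\le8\psi^2,\qquad t\le-\ln(1-t)\le t+t^2 .$$
So each term of $\alpha_\pm$ is within $64\psi^4$ of $\frac12\psi^2\mathbb EZ^2$. Summing over blocks,
$$0\le\alpha_\pm\le9K\psi^2,\qquad|\alpha_+-\alpha_--2\psi^2\Gamma|\le128K\psi^4 .$$
By the mean value theorem, $2\,\mathbb E\chi=\frac12e^{-\alpha}(\alpha_+-\alpha_-)$ for some $\alpha\in[0,9K\psi^2]$. Hence
$$|2\,\mathbb E\chi-\psi^2\Gamma|\le(64+9|\Gamma|)K\psi^4\le0.01\,\psi^2 .$$
With (2), this gives $\mathbb E\chi\ge0.243\psi^2$ in item 1. In item 2 it gives $\mathbb E\chi\le0.257\psi^2$, and $\mathbb E\chi\le0.007\psi^2$ when $\rho_K\le0$.

**Correlated family.** The truthful player's levels are again independent, and $\xi_j$ has density proportional to $(1+A)(1+B)$. Say that link $k$ *fails* if $\hat L_k=-1$, and is *reached* if no earlier link fails. Let $f_k$ be the probability that it fails given that it is reached. If the first failure is at link $k$, the owner of level $k$ loses $|w_k|$.

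Let $k\ge1$ be a level of the liar whose link is reached with positive probability. We bound her expected net loss at links $k$ and $k+1$, given that link $k$ is reached.

If $\rho_k=1$, neither link fails and the loss is 0. If $\rho_k=-1$, link $k$ surely fails and the loss is at least $\frac12$.

Suppose $\rho_k=0$. Given that link $k$ is reached, $\xi_{k-1}$ has density proportional to $(1+A)(1+\hat A)(1+B)$, in the notation of block $k-1$. Products of an odd number of odd functions average to zero, so
$$1-2f_k=\frac{\langle\hat BA\rangle+\langle\hat B\hat A\rangle+\langle\hat BB\rangle+\langle\hat BA\hat AB\rangle}{1+\langle A\hat A\rangle+\langle AB\rangle+\langle\hat AB\rangle}.$$
For $k\ge2$, reaching link $k$ excludes $\hat A=-A$. So either $\hat A=A$, or they come from different rows. For $k=1$, both are zero. In all cases Lemma 3 bounds the fraction in absolute value by $4\eta_{k-1}/(1-3\eta_{k-1})$, whence $f_k\ge0.49$.

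If $k+1<K$, block $k+1$ is independent of the earlier links. In its notation,
$$1-2f_{k+1}=\frac{\langle\hat AA\rangle+\langle\hat AB\rangle}{1+\langle AB\rangle},$$
so $f_{k+1}|w_{k+1}|\le0.51$ by (1). This inequality also holds when $k+1=K$, since $w_K=\frac12$. The loss is thus at least $0.49-0.51^2>0.2$ if $k<K$, and at least $0.49/2>0.2$ if $k=K$.

These disjoint pairs cover all links, except link 1 when player 2 is the liar. That link never fails if $\hat\xi_0=\xi_0$. So the liar's total expected loss is nonnegative. The link of her first misreported level is reached with probability 1, so the loss exceeds $0.2$ if she misreports any level. Both items follow. ∎

### C.3 Separation

*Proof of Lemma 5.* Consider first an undiluted family. Let $v=\frac14(1-\mathbb E\varphi^2)+\kappa u$, which does not depend on $F$. Since $\mathbb E[s\mid y]=\varphi(y)$,
$$\mathbb E\big[(s-\varphi(\hat y))^2\mid y\big]=1-\varphi(y)^2+\big(\varphi(y)-\varphi(\hat y)\big)^2 .$$
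If $\hat\xi_0\ne\xi_0$, the last term adds at least $1/(64n_0^2)=2\kappa$ to the reward, while $\kappa\chi\ge\kappa u-2\kappa$. If $\hat\xi_0=\xi_0$, item 1 of Lemma 4 applies. Truthful reporting by player 1 therefore shows that $V^*_{G_F}(o_F)\ge v$.

Now let player 2 report truthfully in $G_F$, at any $o_{F'}$. By item 2 of Lemma 4, a strategy of player 1 with $\Pr(\hat\xi_K=\xi_K)=P$ obtains at most
$$v-\kappa g\,(1-2P).$$
If $F\cap F'=\emptyset$, then $P=0$. If $F=F'=D_K$, then $\xi_K$ is uniform on $2n_K$ values, so each class of histories contributes at most $1/(2n_K)$ to $P$. With at most $n_K/2$ classes, $P\le\frac14$. Both items thus hold with $\kappa g$ in place of $\zeta$.

By (F3), dilution by $p$ multiplies these gaps by $p$. It turns the mutual information into at most $\ln2+p\,I(x;y)$.

If $I\le2$, use the undiluted independent family, for which $\kappa g=2\cdot10^{-5}\kappa/K\ge\zeta$. If $I>2$, use the correlated family with $p=\min\{1,(1+I)/(2K)\}$. Its mutual information is at most $\frac12(3+I)\ln2\le I$, and $p\kappa g\ge\zeta$. ∎

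### C.4 Tightness

*Proof of Theorem 3.* Let $c_1=c_0/50$. For items 1 and 2, let $K$ be the largest odd integer not exceeding $c_0(1+I)/(5\epsilon)$. Then
$$K\ge\frac{c_0(1+I)}{10\epsilon}\ge5,\qquad\zeta\ge5\epsilon,\qquad N\le\mathrm{tow}(K)\le n_K/2 .$$
Item 2 follows from item 2 of Lemma 5.

For item 1, consider the $n_K$ disjoint sets $F=\{\pm e_i\}$. Suppose that each $o_F$ is within distance $\epsilon$ of an occupancy state with at most $N'$ histories per player. Name these histories $1,\dots,N'$ and replace any additional states by $+1$. This changes no value in the games $G_F$.

By Lemma 5 and (F1), the resulting $n_K$ points of $\Delta(\{\pm1\}\times\{1,\dots,N'\}^2)$ are at least $3\epsilon$ apart in 1-norm. The volume bound gives
$$2^{2q_{K-1}}=n_K\le(1/\epsilon)^{2N'^2}.$$
Since $1/\epsilon\le10K/c_0$, we have $\log_2(1/\epsilon)\le163+K\le q_{K-1}^{1/2}$. Hence $N'\ge q_{K-1}^{1/4}\ge q_{K-2}\ge\mathrm{tow}(K)\ge N$, which proves item 1.

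For item 3, let $\ell=\log^*(1/\delta)$ and let $K\in\{\ell,\ell+1\}$ be odd. With $n=n_{K-1}$, take
$$F=\{\pm e_1,\dots,\pm e_n\},\qquad F'=\{\pm e_{n+1},\dots,\pm e_{2n}\}.$$
Lemma 5 gives $d(o_F,o_{F'})\ge\zeta\ge c_1\min\{1,(1+I)/\ell\}$. In $o_{F'}$, rename $\pm e_{n+i}$ as $\pm e_i$. Values are unchanged, and the two occupancy states now have the same histories.

Before dilution, their densities with respect to the uniform distribution on $\{\pm1\}\times X\times Y$ depend on $\xi_K$ only through the sign $L_K$. They can therefore be written
$$h_0+h_1\,\xi_{K-1}^\top M\xi_K\qquad\text{and}\qquad h_0+h_1\,\xi_{K-1}^\top M'\xi_K .$$
Here $M,M'$ are the two matrices in item 2 of Lemma 3, the functions $h_0,h_1$ do not depend on $\xi_K$, and $|h_1|\le2^K$.

Fix a state, a rectangle, and all variables other than $\xi_{K-1}$ and $\xi_K$. The product of $h_1$ and the rectangle's indicator is then a function of $\xi_{K-1}$ times a function of $\xi_K$. After averaging over the two signs, Lemma 3 bounds its average against $\xi_{K-1}^\top(M-M')\xi_K$ in absolute value by $2^K\cdot4n^{3/2}/n^2$. Therefore
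$$\|o_F-o_{F'}\|_\square\le\frac{2^{K+2}}{q_{K-1}}\le\frac{2^{K+2}}{\mathrm{tow}(K+3)}\le\frac1{\mathrm{tow}(K)}\le\delta .$$
Dilution does not increase this distance. ∎

*Proof of Corollary 1.* Apply Theorem 1 with $\epsilon/2$, and let $N'$ be the resulting bound on the number of classes. The simplex $\Delta(\mathcal S\times\{1,\dots,N'\}^2)$ is covered by $(1+4/\epsilon)^{|\mathcal S|N'^2}$ 1-norm balls of radius $\epsilon/2$. This adds $O(1)$ to the height of the tower, and (F1) gives the upper bound. For the lower bound, the $n_K$ occupancy states used for item 1 above are at least $5\epsilon$ apart in the distance $d$. ∎

### C.5 The Collaborative Case

*Proof of Proposition 1.* The matrix $((-1)^{x\cdot y})$ has operator norm $2^{n/2}$. So, for all $A,B\subseteq\{0,1\}^n$,
$$\Big|\sum_{x\in A,\,y\in B}(-1)^{x\cdot y}\Big|\le\sqrt{2^n|A||B|}. \tag{3}$$
This gives the cut distance in item 2. In the first Dec-POMDP, the actions are $a^1,a^2\in\{0,1\}^n$ and the reward is $s(-1)^{a^1\cdot a^2}$. Its optimal value is 1 at $o$ and 0 at the uniform distribution.

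For item 1, let $e(x',y')=o'(1,x',y')-o'(-1,x',y')$ and $E=\sum_{x',y'}|e(x',y')|$. The first Dec-POMDP has optimal value at most $E$ at $o'$.

In the second Dec-POMDP, the actions are the histories of $o'$ and the reward is $s\cdot\mathrm{sign}\,e(a^1,a^2)$. Its optimal value at $o'$ is at least $E$. At $o$, deterministic policies suffice, and each partitions a player's histories into at most $N$ sets. By (3) and the Cauchy–Schwarz inequality, the optimal value there is at most $N2^{-n/2}$.

The two differences in value thus sum to at least $(1-E)+(E-N2^{-n/2})$, and one of them is at least half of this. ∎
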